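# Quantum Advantage in Formally Verified Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a variational quantum circuit (VQC) can be certified by running it on intervals of amplitudes. Interval widths never cancel, whereas quantum algorithms rely on cancellation. We ask whether a classifier that passes this analysis can still outperform a classical computer. For circuits with a product encoding, and with Toffoli gates analyzed as single operations, the answer depends on a threshold. With $d$ Boolean features, a certificate at radius $6/\sqrt d$ implies that the label survives measuring all qubits after each gate that follows the encoding, so the label is classically computable. At radius $1/(2\sqrt d)$, certified circuits compute a predicate as hard as the discrete logarithm. For features bounded away from multiples of $\pi$, the threshold has order $1/d$. In the hard circuits, every outcome is reached by at most two Feynman paths. This refutes Stahlke's conjecture that circuits with little interference can be simulated efficiently: for running time under the discrete logarithm assumption, and for communication unconditionally.

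## 1 Introduction

A quantum classifier is most useful if it is both provably robust and hard to imitate classically. Assolini, Marzari, Mastroeni and Di Pierro [1] address the first requirement by abstract interpretation. They enclose each amplitude in a complex interval and accept a label when its probability interval lies above the others. Interval bounds have since been used as a training objective as well [2].

We study how this certificate interacts with the second requirement. *Can a circuit that the interval semantics certifies retain a quantum advantage, and up to which radius?*

There is a reason to expect a negative answer. When two computation paths meet, their amplitudes may cancel, but their widths add. A certificate therefore bounds a sum of absolute values of path amplitudes. Stahlke [3] calls this sum the *interference* of a circuit, and conjectured in 2014 that expectation values can be estimated efficiently whenever it is small.

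The answer is governed by one number, the *width* of the perturbation. If $d$ features $x_j$ are each encoded once and perturbed by $\epsilon$, the width is
$$w=\sum_{j=1}^d\left(\epsilon|\sin x_j|+\epsilon^2/4\right).$$
For circuits with a product encoding, over the gates of [1] and the Toffoli gate, we prove the following.

| | Certified labels can be as hard as the discrete logarithm | Every certified label is classically computable |
|---|---|---|
| Width | $w\le 1/16$ | $w\ge 8$ |
| Radius, $x_j\in\{0,\pi\}$ | $\epsilon=1/(2\sqrt d)$ | $\epsilon\ge 6/\sqrt d$ |
| Radius, $x_j\in\{\pi/3,2\pi/3\}$ | $\epsilon=1/(16d)$ | $\epsilon\ge 10/d$ |

*Contributions and Structure.* Section 2 fixes the setting. Section 3 shows that **wide certificates survive decoherence**, even with clipping and iterative refinement. Section 4 shows that **two-path circuits are certifiable** at constant width, whatever their depth. Section 5 computes a **hard predicate of the discrete logarithm with two paths per outcome** and derives the counterexamples to Stahlke's conjecture. Section 6 gives **two limits below the threshold**. In particular, for any fixed finite set of weights, the advantage disappears if Toffoli gates must be analyzed through their decomposition. Sections 7 and 8 discuss related work and open cases.

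## 2 Background

### 2.1 Variational Quantum Circuits

A circuit of [1] starts in $|0\cdots0\rangle$ and consists of CX gates and rotations Rx, Ry, Rz. A rotation is an *encoding gate* if its angle is a feature $x_j$. Otherwise its angle is a fixed *weight*. Gates that do not read a feature are called *parametric*.

One qubit is observed, which divides the basis states into classes $0$ and $1$. We write $p_y$ for the probability of class $y$, and $\Delta=p_0-p_1$. The label is the more probable class.

We also use H and X, which are products of rotations up to a factor $i$, and the Toffoli gate CCX. The latter is not primitive in the grammar of [1], although it appears in their hardness reduction. Treating it as one operation amounts to applying their symbolic execution, which multiplies consecutive parametric gates in advance, to blocks of constant size.

A circuit is *layered* if it has the form $s_1;s_2$, where $s_1$ consists of one-qubit gates and $s_2$ has no encoding gate. The running example and the QCL and PV models of [1] are layered.

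### 2.2 The Interval Semantics

An *input box* has a center $x$ and radii $\epsilon_j\in[0,\pi]$. An encoding gate that reads $x_j$ has width
$$w_j=\epsilon_j|\sin x_j|+\epsilon_j^2/4.$$
The width $w$ of a circuit is the sum over its encoding gates. Throughout, $w>0$ and
$$\tau=e^{-w/4},\qquad \theta=(1-\tau)/2.$$

An *abstract state* $V$ assigns to each basis state $e$ an axis-parallel rectangle $V(e)\subseteq\mathbb C$. In each gate matrix, the real and imaginary parts of every entry are replaced by their ranges over the input box. Gates are then applied in standard rectangular interval arithmetic. *Clipping* optionally intersects each rectangle with $[-1,1]^2$ after every gate.

For the final abstract state, put
$$L_y=\sum_{e\in\text{class }y}\ \min_{z\in V(e)}|z|^2,\qquad U_y=\sum_{e\in\text{class }y}\ \max_{z\in V(e)}|z|^2 .$$
The box is *certified with label $y$* if $L_y>U_{1-y}$. This is the test of [1, Section 9].

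Let $R_V(e)$ be the sum of the squared half-widths of $V(e)$. We use three facts.

**(F1)** The semantics is monotone under inclusion. If $V$ contains a vector $\phi$, normalized or not, and the interval matrix contains a matrix $G$, then the result before clipping contains $G\phi$.

**(F2)** For a constant matrix $G$, the center of $GV$ is $G$ applied to the center of $V$, and
$$R_{GV}(e)\ge\sum_{e'}|G_{e,e'}|^2R_V(e').$$

**(F3)** If $G$ and $V$ are real, the vector of half-widths is multiplied by the entrywise absolute value $|G|$.

The last two hold because half-widths add under sums, and multiplication by $a+ib$ sends half-widths $(r_1,r_2)$ to
$$(|a|r_1+|b|r_2,\ |b|r_1+|a|r_2).\tag{1}$$

### 2.3 Paths and Interference

A *path* through gates $G_1,\dots,G_T$ is a sequence of basis states, beginning at the initial one, whose consecutive terms are joined by nonzero matrix entries. Put
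$$A=|G_T|\cdots|G_1|\,|0\cdots0\rangle .$$
The *interference* of the circuit is $\|A\|_2^2$. This is the quantity of [3, Definition 3] for the observable $Z$ on the observed qubit. It is always at least $1$, and it equals $1$ if no two paths meet.

## 3 On Certificates of Large Width

For $x\in[-\epsilon,\epsilon]$, the first amplitude of $\mathrm{Ry}[x]|0\rangle$ is enclosed in $[\cos(\epsilon/2),1]$, while the enclosure of the second contains $0$. The analysis thus cannot exclude that the gate simply shrinks the state. This happens at every input.

**Lemma 3.1.** *The interval matrix of an encoding gate $G$ that reads $x_j$ contains both $G(x_j)$ and $e^{-w_j/4}G(x_j)$.*

*Proof.* Drop the index $j$, and let $c=\cos(\epsilon/2)$ and $s=\sin(\epsilon/2)$. Up to sign, every nonzero real or imaginary part of an entry is a function $f\in\{\cos(\cdot/2),\sin(\cdot/2)\}$. Its values at the two endpoints are
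$$cf(x)\pm s\sqrt{1-f(x)^2}.$$
Since $\sqrt{1-f(x)^2}\ge\frac12|\sin x|\,|f(x)|$, the range of $f$ contains $tf(x)$ for $t=c-\frac s2|\sin x|$. It also contains $f(x)$, and hence all intermediate multiples. Finally, for $\epsilon<\pi$,
$$t=c\left(1-\tfrac12\tan(\epsilon/2)|\sin x|\right)\le e^{-\epsilon^2/8-\epsilon|\sin x|/4}\le e^{-w_j/4}.$$
For $\epsilon=\pi$ we have $t\le0$. ∎

**Lemma 3.2.** *After a prefix of width $w'$, with or without clipping, the abstract state contains $\psi$ and $e^{-w'/4}\psi$, where $\psi$ is the concrete state at the center of the box. Consequently $L_y\le\tau^2p_y$, and a certificate with label $y$ implies $p_y-p_{1-y}>\theta$.*

*Proof.* The first claim follows by induction from (F1) and Lemma 3.1, since clipping removes no number of modulus at most $1$. A certificate therefore gives $p_{1-y}\le U_{1-y}<L_y\le\tau^2p_y$. Hence $p_y>1/2$ and $p_y-p_{1-y}>(1-\tau^2)/2\ge\theta$. ∎

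The *decohered run* of $s_1;s_2$ executes $s_1$ at the center of the box and measures all qubits. It then executes $s_2$, measuring all qubits after every gate. This second phase is a Markov chain with transition probabilities $|G_{e,e'}|^2$.

**Theorem 3.3 (Decoherence).** *Let $s_1;s_2$ have width $w$, and let $s_1$ have width $w'>0$. The parametric gates may be arbitrary unitaries. If the box is certified with label $y$, with or without clipping, then the decohered run outputs $1-y$ with probability less than*
$$\frac{4e^{-w/2}}{(1-e^{-w'/4})^2}.$$

*Proof.* Put $\theta'=(1-e^{-w'/4})/2$. Let $\psi_t$ be the concrete state, and $P_t$ the distribution of the decohered run, after $t$ gates of $s_2$. We claim that the abstract state at time $t$ includes an abstract state $B_t$ with
$$\text{center }(1-\theta')\psi_t,\qquad R_{B_t}=\theta'^2P_t .$$

By Lemma 3.2, we may take for $B_0$ the smallest abstract state containing $\psi_0$ and $e^{-w'/4}\psi_0$.

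Let $G$ be the next gate, evaluated at the center of the box. By (F1), the next abstract state includes $GB_t$ before clipping. By (F2), $GB_t$ has the required center and satisfies $R_{GB_t}\ge\theta'^2P_{t+1}$. Shrink each rectangle about its center until equality holds, and call the result $B_{t+1}$. Every point of $B_{t+1}(e)$ has modulus at most
$$(1-\theta')|\psi_{t+1}(e)|+\theta'\sqrt{P_{t+1}(e)}\le1,$$
so $B_{t+1}$ survives clipping. This proves the claim.

A rectangle always satisfies $\max|z|^2\ge R$. At the end we therefore have
$$\theta'^2\Pr[\text{output }1-y]\le U_{1-y}<L_y\le e^{-w/2}.\qquad∎$$

**Corollary 3.4.** *If a layered circuit is certified at width $w\ge8$, then one decohered run returns its label with probability greater than $9/10$. If every gate acts on $O(1)$ qubits, this run takes classical polynomial time.*

*Proof.* Here $w'=w$, and the error is below $4/(e^2-1)^2<1/10$. The first measurement is of a product state, and every later step is a local random update. ∎

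The locality assumption matters only for the running time. If the entire parametric part is fused into one matrix, as in the implementation of [1], Theorem 3.3 still holds, but that single step need not be classically easy.

Iterative refinement splits the input box and certifies the pieces separately. It moves the threshold very slowly.

**Corollary 3.5 (Refinement).** *Consider a layered circuit that reads each of its $d$ features at least once. Suppose that a cube of radius $\epsilon$ is partitioned into $M$ boxes, all certified with label $y$. Then the decohered run at a uniformly random point of the cube outputs $y$ with probability at least*
$$\frac9{10}-M\left(\frac{12}{\epsilon\sqrt d}\right)^d .$$

*Proof.* For a point $x'$, let $\epsilon'_j$ be its distance in coordinate $j$ to the boundary of its piece. By (F1), the box with center $x'$ and radii $\epsilon'_j$ is certified. Its width is at least $\|\epsilon'\|_2^2/4$, so Corollary 3.4 applies unless $\|\epsilon'\|_2^2<32$.

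Within one piece, the exceptional points lie in $2^d$ orthants of balls of radius $\sqrt{32}$, one at each corner. Their volume is at most that of one such ball, which is at most $(64\pi e/d)^{d/2}$. Multiply by $M$, divide by $(2\epsilon)^d$, and use $16\pi e<144$. ∎

## 4 On the Precision of the Semantics for Two-Path Circuits

We now identify circuits on which the loss of precision does not grow with depth.

**Definition 4.1.** A *two-path classifier* applies $\mathrm{Ry}[x_j]$ to data qubit $j$, for $j=1,\dots,d$. It then applies a circuit over $\{\mathrm H,\mathrm X,\mathrm{CX},\mathrm{CCX}\}$ such that:

1. the data qubits are used only as controls;
2. the last gate is H on the observed qubit;
3. for every string in the data register, each basis state is reached by at most one path just before that last gate.

Such a circuit is layered and has at most two paths per outcome. Before the last gate, $A$ is a unit vector. The last gate sends each pair $(a_0,a_1)$ of entries of $A$ to two copies of $(a_0+a_1)/\sqrt2$, one in each class. Hence
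$$\sum_{e\in\text{class }y}A(e)^2\le1\quad(y=0,1),\tag{2}$$
and the interference is at most $2$.

**Theorem 4.2.** *A two-path classifier is certified with label $y$ on any box of width $w$ whose center satisfies $p_y-p_{1-y}>6\sinh w$.*

*Proof.* Clipping can only help, so we omit it. After the encoding, the data string $b$ has a real amplitude $\alpha_b$, enclosed in an interval $I_b=[\mu_b-\rho_b,\mu_b+\rho_b]$. Let $\overline m_b$ and $\underline m_b$ be the largest and smallest absolute values in $I_b$. Put $D_b=\overline m_b^2-\underline m_b^2$.

Let $\eta_j$ be the length of the range of $\sin^2(x_j/2)$ over the box. The addition formula for the cosine gives $\eta_j\le w_j$. Largest and smallest absolute values are multiplicative under interval products, so
$$\sum_b\overline m_b^2=\prod_j(1+\eta_j),\qquad \sum_b\underline m_b^2=\prod_j(1-\eta_j).$$
The difference of these products is twice the sum of the odd elementary symmetric polynomials in the $\eta_j$. Thus $\sum_bD_b\le2\sinh w$.

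Distinct data strings never mix. Let $\psi_b$, $A_b$ and $\Gamma_b$ be the final state, the vector $A$, and the margin $p_y-p_{1-y}$ when the data register holds $b$. By (F3), the final interval at an outcome $e$ extending $b$ has center $\mu_b\psi_b(e)$ and half-width $\rho_bA_b(e)$.

On an interval with center $c$ and half-width $r$, all squares lie between $c^2-2|c|r$ and $c^2+2|c|r+r^2$. Using $|\psi_b|\le A_b$ and (2), we get
$$L_y-U_{1-y}\ge\sum_b\left(\mu_b^2\Gamma_b-4|\mu_b|\rho_b-\rho_b^2\right).$$
Now $2|\mu_b|\rho_b+\rho_b^2=\overline m_b^2-\mu_b^2\le D_b$. Also $|\mu_b^2-\alpha_b^2|\le D_b$ and $|\Gamma_b|\le1$. Therefore
$$L_y-U_{1-y}\ge\sum_b\alpha_b^2\Gamma_b-3\sum_bD_b\ge p_y-p_{1-y}-6\sinh w>0.\qquad∎$$

## 5 A Certified Classifier for the Discrete Logarithm

Let $\mathbb G=\langle g\rangle$ be a cyclic group of known order $q$, where $2^{n-1}\le q<2^n$ and $n\ge2$. Its elements are bit strings, and we assume that multiplication and membership testing take time polynomial in $n$. The main example is $\mathbb Z_p^*$ for an $n$-bit prime $p$.

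Define the triangle wave
$$\operatorname{tri}(\alpha)=1-4\operatorname{dist}(\alpha,\mathbb Z),$$
which has period $1$ and is $4$-Lipschitz.

### 5.1 The Circuit

The plan is to prepare approximate eigenvectors of group multiplication, as Kitaev [4] and van Dam [5] do, and then run a single Hadamard test. The point is that the preparation needs no two paths to meet. A Fourier transform removes the exponent $z$ from its register, but $g^z$ still determines it.

**Theorem 5.1 (Two paths suffice).** *For $0<\delta<1/2$, one can construct in time $\operatorname{poly}(n,1/\delta)$ a circuit satisfying conditions 1–3 of Definition 4.1 with the following property. If the data register holds $h=g^a$, then*
$$|\Delta-\operatorname{tri}(a/q)|\le6\delta .$$

*Proof.* We use standard reversible computation [6]: if a permutation and its inverse are computable in polynomial time, then it has a polynomial-size circuit over X, CX and CCX with clean ancillas. Such a circuit neither splits nor merges paths.

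Let $N=2^m$ be the least power of two with $N\ge q/\delta$. Then $m\ge n$. Define the square wave $\operatorname{sq}(r)=(-1)^{\lfloor2r/N\rfloor}$ on $\mathbb Z_N$. Counting sign disagreements gives
$$\frac1N\sum_{r\in\mathbb Z_N}\operatorname{sq}(r)\operatorname{sq}(r+t)=\operatorname{tri}(t/N).\tag{3}$$

*Step 1: a superposition of group elements.* Take two $m$-bit registers $r$ and $z$. Apply X to the top bit of $r$. Apply H to all bits of $r$ and to the lowest $n$ bits of $z$. Compute the flag $f(z)$, equal to $1$ exactly when $z\ge q$, and the element $g^z$. The state is
$$\frac1{\sqrt{N2^n}}\sum_{r<N}\ \sum_{z<2^n}\operatorname{sq}(r)\,|r,z,f(z),g^z\rangle .$$

*Step 2: a real Fourier transform.* We replace the bits of $z$, one at a time, by the bits of an integer $\nu\in\mathbb Z_N$. For $i=m-1,\dots,0$, put $j=m-1-i$ and perform two operations.

- Subtract $2^iz_i\,(\nu\bmod2^j)$ from $r$, modulo $N$. This uses only the bits $\nu_0,\dots,\nu_{j-1}$, which have already been produced.
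- Apply H to the qubit holding $z_i$, and call its new value $\nu_j$. This contributes the sign $(-1)^{z_i\nu_j}$.

Let $S(z,\nu)$ be the total amount subtracted. Since $2^i\nu\equiv2^i(\nu\bmod2^j)+\frac N2\nu_j\pmod N$, we have
$$z\nu\equiv S(z,\nu)+\frac N2\sum_iz_i\nu_{m-1-i}\pmod N .$$
Adding $N/2$ negates $\operatorname{sq}$. A path that ends with the value $r$ in the first register therefore has sign $\operatorname{sq}(r+z\nu)$, and the state is
$$\frac1{N\sqrt{2^n}}\sum_{r,\nu<N}\ \sum_{z<2^n}\operatorname{sq}(r+z\nu)\,|r,\nu,f(z),g^z\rangle .\tag{4}$$

A path is specified by the outputs of its H gates, namely the initial value of the first register, $z$ and $\nu$. Its endpoint displays $\nu$. Because $2^n\le2q$, the pair $(f(z),g^z)$ determines $z$. The initial value of the first register is then $r+S(z,\nu)$. So *each basis state in (4) is reached by exactly one path*.

*Step 3: good frequencies.* Call $(\nu,f)$ *good* if $f=0$ and
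$$\left|\frac\nu N-\frac kq\right|\le\frac\delta q\quad\text{for some }k\in\{1,\dots,q-1\}\text{ coprime to }q .$$
This $k$ is unique, and it is found by rounding $q\nu/N$.

The integer $q$ has at most $n-1$ distinct prime factors. Hence the number of admissible $k$ is at least $q\prod_{i=1}^{n-1}\frac i{i+1}=q/n$. Each accounts for at least $2\delta N/q-1\ge\delta N/q$ values of $\nu$. In (4), $\nu$ is uniform and independent of $f$, and $f=0$ with probability at least $1/2$. Thus $(\nu,f)$ is good with probability at least $\delta/(2n)$.

Conditioned on a good pair, the other two registers are in the state
$$\Phi_\nu=\frac1{\sqrt{Nq}}\sum_{r<N}\sum_{z<q}\operatorname{sq}(r+z\nu)\,|r,g^z\rangle .$$
Let $\bar k$ be the inverse of $k$ modulo $q$, and let $\Pi_\nu$ multiply the group register by $h^{\bar k}$. It sends the exponent $z$ to $z'=(z+a\bar k)\bmod q$. By (3),
$$\langle\Phi_\nu|\Pi_\nu|\Phi_\nu\rangle=\frac1q\sum_{z<q}\operatorname{tri}\!\left(\frac{(z'-z)\nu}N\right).$$
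Since $|z'-z|<q$, the argument is within $\delta$ of $(z'-z)k/q$. The latter is congruent to $a/q$ modulo $1$. Hence
$$\left|\langle\Phi_\nu|\Pi_\nu|\Phi_\nu\rangle-\operatorname{tri}(a/q)\right|\le4\delta.\tag{5}$$

*Step 4: one Hadamard test.* Let $\Phi$ be the tensor product of $\lceil(2n/\delta)\ln(1/\delta)\rceil$ copies of (4). The probability that no copy is good is at most $\delta$.

Let $\Pi$ apply $\Pi_\nu$ to the first good copy. It acts as the identity if no copy is good, or if the data register or the selected group register does not hold a group element. Then $\Pi$ is a permutation that preserves the data and all pairs $(\nu,f)$, and both $\Pi$ and $\Pi^{-1}$ are efficiently computable. Conditioning on these pairs and using (5) gives
$$|\langle\Phi|\Pi|\Phi\rangle-\operatorname{tri}(a/q)|\le4\delta+2\delta .$$

Finally, apply H to a fresh qubit, apply $\Pi$ controlled on it, apply H again, and observe that qubit. Then $\Delta=\langle\Phi|\Pi|\Phi\rangle$. Tensor products and permutations preserve uniqueness of paths, so condition 3 holds. Condition 1 is met by working on a CX copy of the data. ∎

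### 5.2 Hardness of Certified Classification

Call $h=g^a$ *clear* if $|\operatorname{tri}(a/q)|\ge1/2$. About half of the group is clear. Give a clear element label $0$ if $\operatorname{tri}(a/q)>0$, and label $1$ otherwise.

Up to a shift, this is the half-interval predicate of Blum and Micali [7], which also underlies the learning problem of Liu, Arunachalam and Temme [8]. We include the usual search argument, because the label is promised only on clear elements.

**Lemma 5.2.** *A bounded-error procedure that labels clear elements yields a bounded-error algorithm for discrete logarithms, using $\operatorname{poly}(n)$ calls and group operations.*

*Proof.* First amplify the procedure by majority vote. Suppose that $a$ lies in an integer interval $[\ell,\ell+B]$ with $1\le B\le q/16$. Put $t=\lfloor q/(2B)\rfloor$, so that $7/16\le tB/q\le1/2$. Query the element $(hg^{-\ell})^t$, whose logarithm is $t(a-\ell)$.

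If $a-\ell\le B/7$, this element is clear with label $0$. If $a-\ell\ge6B/7$, it is clear with label $1$. Either answer therefore confines $a$ to an integer interval of length less than $6B/7$. After $O(n)$ rounds, one candidate remains.

Run this search from each of $16$ intervals covering $\{0,\dots,q-1\}$, and test the candidates by exponentiation. ∎

**Theorem 5.3 (Certified advantage).** *Given an $n$-bit prime $p$ and a generator of $\mathbb Z_p^*$, one can construct in polynomial time two-path classifiers that certify the correct label of every clear element:*

1. *at radius $1/(2\sqrt d)$, with the element presented as $d=n$ features in $\{0,\pi\}$;*
2. *at radius $1/(16d)$, with the element presented as $d=O(n\log n)$ features in $\{\pi/3,2\pi/3\}$.*

*Neither clipping nor refinement is needed. If the certified labels of either family can be computed in randomized polynomial time, then so can discrete logarithms modulo primes.*

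*Proof.* Take $\delta=1/60$ in Theorem 5.1. On a clear element, the correct label has margin at least $1/2-6\delta=0.4$. Since $6\sinh(1/16)<0.376$, Theorem 4.2 applies to any box of width at most $1/16$ whose center has margin at least $0.376$.

For (1), present each bit $h_j$ as $x_j=\pi h_j$. The data register then holds exactly $h$, and $w=d\epsilon^2/4=1/16$.

For (2), present each bit by $O(\log n)$ features, equal to $\pi/3$ for a zero and $2\pi/3$ for a one. Each data qubit shows the intended bit with probability $3/4$. Compute the majorities reversibly and use them in place of $h$. They are all correct with probability at least $0.99$, so the margin is at least $0.99\cdot0.4-0.01=0.386$. The width is at most $d\epsilon=1/16$.

The last statement follows from Lemma 5.2. ∎

Theorem 5.3 and Corollary 3.4 give the table in the introduction.

With a larger constant in the number of repetitions, the second family is in fact robust at the constant radius $\pi/12$, since each data qubit still errs with probability below $0.38$. Corollary 3.5 shows that refinement cannot establish this cheaply. If efficiently constructible layered circuits for this task could always be certified at that radius with at most $\frac1{10}(\sqrt d/46)^d$ pieces, then discrete logarithms would be classically easy.

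### 5.3 On Stahlke's Conjecture

Theorem 5.1 and Lemma 5.2 show that estimating $\Delta$ to within $1/3$, for Hadamard–Toffoli circuits of interference at most $2$, is as hard as the discrete logarithm. Every proper prefix of these circuits has interference exactly $1$. Thus the conjecture of [3, Sections II B and VII], read as a statement about running time, fails unless discrete logarithms are classically easy.

In the communication setting no assumption is needed. There, each operator of the circuit is known to one party. An efficient simulation would use a number of bits polynomial in the interference, the inverse error and the number of qubits. We rule this out even if the cost may also depend polynomially on the number of operators.

We use two published results.

- **Generic groups** (Shoup [9]). Let $q$ be prime, let $\sigma$ be a random injection of $\mathbb Z_q$ into a set of words, and let $a$ be uniform. An algorithm that receives $\sigma(1)$ and $\sigma(a)$, and performs $k$ group operations on words it has received, finds $a$ with probability $O(k^2/q)$.
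- **Lifting** (Göös, Pitassi and Watson [10]). Let $F$ be a partial Boolean function on $M$ bits. Alice holds pointers $u_i\in[M^{256}]$, and Bob holds tables $v_i:[M^{256}]\to\{0,1\}$. The randomized communication complexity of $F(v_1(u_1),\dots,v_M(u_M))$ is $\Theta(\log M)$ times the randomized query complexity of $F$.

**Theorem 5.4.** *There are circuits with $\operatorname{poly}(n)$ qubits and $\operatorname{poly}(n)$ unitaries, each known to Alice or to Bob, whose interference is at most $2$, such that estimating $\Delta$ to within $1/3$ with probability $2/3$ requires $2^{\Omega(n)}$ bits of classical communication.*

*Proof.* Let $q$ be an $n$-bit prime, let $\sigma:\mathbb Z_q\to\{0,1\}^{3n}$ be injective, and let $a\in\mathbb Z_q$. Form a string $E$ of length $M=2^{O(n)}$ as follows. It lists $\sigma(0)$, $\sigma(1)$ and $\sigma(a)$. For each pair of words, it lists $\sigma(z+z')$ if the pair is $(\sigma(z),\sigma(z'))$, and "invalid" otherwise. Let $F(E)$ be the label of $\sigma(a)$, defined when this element is clear.

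By Lemma 5.2, a randomized decision tree of depth $t$ for $F$ lets us find $a$ with $k=(t+1)\operatorname{poly}(n)$ queries. Take $\sigma$ and $a$ at random, and suppose that $k\le q$. A word that has not been received lies in the image of $\sigma$ with conditional probability $O(2^{-2n})$. Answering "invalid" to all queries involving such words therefore changes the success probability by $O(k2^{-2n})=o(1)$. The resulting algorithm is generic, so Shoup's bound gives $k=\Omega(\sqrt q)$. Hence $t=2^{\Omega(n)}$, and the lifted problem needs $2^{\Omega(n)}$ bits.

Now build the circuit of Theorem 5.1 with $\delta=1/60$. Read $h$ and perform the group operations through query gates $|i,b\rangle\mapsto|i,b\oplus E_i\rangle$. When $E_i=v_i(u_i)$, one query consists of three permutations:

1. Alice's adds $u_i$, bitwise, to a clean register of $O(n)$ qubits.
2. Bob's adds to $b$ the value of $v_i$ at the content of that register.
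3. Alice's is applied again, clearing the register.

Permutations do not change the number of paths per outcome, so the interference is at most $2$. Finally, $|\Delta|\ge0.4$, and the sign of $\Delta$ determines $F(E)$. ∎

## 6 Limits Below the Threshold

The following results apply even when the certified radius is only inverse-polynomial. Both concern gate-by-gate analysis without clipping. The first shows that, for a finite gate set, treating CCX as one operation is essential in Theorem 5.3.

**Theorem 6.1.** *Fix a finite set $\Theta$ of angles. Consider layered circuits $s_1;s_2$ in which $s_2$ consists of CX gates and rotations with weights in $\Theta$. The label of any certified box can be computed in randomized time polynomial in the circuit size and $1/\theta$.*

*Proof.* Fix $\beta\in(0,1)$ such that $|\cos\varphi|\le\beta$ for all $\varphi\in\Theta$ with $\sin\varphi\ne0$. Let $\psi$ be the product state after $s_1$, and let $Z$ be the Pauli observable on the observed qubit.

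Commuting the CX gates to the front writes $s_2$ as a CX circuit $K$, followed by rotations $e^{-i\varphi_tP_t/2}$ about Pauli strings $P_t$. Let $v_t$ be the binary vector of qubits that $P_t$ flips. Put $c_t=|\cos(\varphi_t/2)|$ and $s_t=|\sin(\varphi_t/2)|$.

Introduce one further index $t$ for each qubit. For such an index, $c_t$ and $s_t$ are the moduli of that qubit's amplitudes in $\psi$, and $v_t$ is the image of its unit vector under $K$. For all indices put $\lambda_t=2c_ts_t$, and define
$$W=\sum_{S:\ \bigoplus_{t\in S}v_t=0}\ \prod_{t\in S}\lambda_t .$$

If every rotation that anticommutes with $Z$ has $\lambda_t=0$, then $\Delta=\pm\langle\psi|K^\dagger ZK|\psi\rangle$ with a known sign, and we compute it directly. Assume from now on that some such rotation has $\lambda_t>0$.

*The certificate bounds $W$.* Let $\rho(e)$ be the sum of the two half-widths of $V(e)$. By (1), a rotation of the original circuit multiplies the vector $\rho$ by $c_tI+s_tX$, where $X$ flips its qubit for Rx and Ry and is the identity for Rz. A CX gate permutes $\rho$. After $s_1$, Lemma 3.2 gives $\rho\ge\theta|\psi|$. At the end, therefore,
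$$\rho\ge\theta\tilde A,\qquad\tilde A=\prod_t(c_tI+s_tX^{v_t})\,|0\cdots0\rangle .$$

These factors are symmetric and commute, and their squares are $I+\lambda_tX^{v_t}$. Hence $\|\tilde A\|^2=W$. In $\langle\tilde A,Z\tilde A\rangle$, each index that flips the observed qubit contributes the scalar $c_t^2-s_t^2$ instead. So $|\langle\tilde A,Z\tilde A\rangle|\le\beta W$, and each class carries at least $(1-\beta)W/2$ of $\|\tilde A\|^2$. Since $R_V\ge\rho^2/2$ and $U_{1-y}<1$, we obtain
$$W<\frac4{(1-\beta)\theta^2}.$$

*Estimating $\Delta$.* Conjugate $Z$ backwards through the rotations. If $P_t$ anticommutes with the current Pauli string $Q$, then $Q$ becomes $\cos\varphi_t\,Q+\sin\varphi_t\,iP_tQ$. When $\lambda_t>0$, call these two terms a *stay* and a *move*. All other rotations change at most the sign of $Q$.

A term of the resulting expansion is determined by its set of moves. The vectors $v_t$ of the qubit indices form a basis, so exactly one set of qubit indices completes the moves to a set $S$ with $\bigoplus_{t\in S}v_t=0$. The expectation of the final Pauli string in $K\psi$ has modulus at most the product of $\lambda_t$ over those qubit indices. A term with $j$ stays therefore contributes at most $\beta^j\prod_{t\in S}\lambda_t$ in modulus.

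It follows that the terms with more than $k$ stays contribute at most $\beta^kW$ in total. This is at most $\theta/3$ for some $k=O(\log(1/\theta))$.

To estimate the remaining terms, move with probability $\lambda_t$, recording the sign of $\sin\varphi_t$. Otherwise stay, recording the factor $\cos\varphi_t/(1-\lambda_t)$. Output $0$ after more than $k$ stays. Otherwise output the product of the recorded factors and the final expectation.

This estimator is unbiased for the truncated sum. Its modulus is at most $C^k=\operatorname{poly}(1/\theta)$, where $C$ depends only on $\Theta$. Polynomially many samples thus give $\Delta$ to within $2\theta/3$. By Lemma 3.2, $|\Delta|>\theta$, so this determines the label. ∎

The second limit concerns circuit rewriting, which [1] proposes as a way to gain precision.

**Proposition 6.2.** *Consider circuits that encode $x\in\{0,\pi\}^d$ by Ry gates on distinct qubits and then use H, X, CX and CCX. Their certified labels can be computed with an NP oracle in randomized time polynomial in the circuit size and $1/\theta$.*

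*Proof.* Suppose there are $T$ Hadamard gates. Let $N_b^+$ and $N_b^-$ count the ordered pairs of paths with a common endpoint in class $b$, and with equal and opposite signs respectively. Then
$$p_b=2^{-T}(N_b^+-N_b^-),\qquad \sum_{e\in\text{class }b}A(e)^2=2^{-T}(N_b^++N_b^-).$$
By Lemma 3.2 and (F3), the final half-widths are at least $\theta A$. So the second quantity is below $\theta^{-2}$ for the losing class.

By Stockmeyer's theorem [11], a #P function can be approximated to relative error $\xi$ with an NP oracle, in randomized time polynomial in the input size and $1/\xi$. Approximate all four counts with $\xi=\theta^3/10$. Choose a class for which the estimate of the second quantity is at most $2\theta^{-2}$. Its probability is then known to within $0.3\theta$. By Lemma 3.2, it differs from $1/2$ by more than $\theta/2$. ∎

Hence no efficient rewriting can make every bounded-error quantum computation certifiable in this form at inverse-polynomial radius, unless $\mathsf{BQP}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.

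## 7 Related Work

*Expressiveness of certified models.* Baader, Mirman and Vechev [12] and Wang et al. [13] prove universal approximation theorems for interval-certified neural networks. Mirman, Baader and Vechev [14] prove limits on complete interval certification. For VQCs, [1] proves that the semantics is incomplete. Andrews, Kim and Mishra [2] observe experimentally, with amplitude encoding, that interval-certified accuracy falls as the models grow. Neither relates certification to classical simulability.

*Interference and classical simulation.* Building on Van den Nest [15], Stahlke [3] simulates circuits in time polynomial in $\prod_t\||G_t|\|_2$. That product is exponential for our circuits, although their interference is at most $2$. Thomas et al. [16] bound the cost of estimating amplitudes by a different measure, path coherence.

Two paths per outcome also occur in one round of Simon's algorithm [17] and in tests based on claw-free functions [18]. There, the advantage requires many rounds, which multiply the interference, or a verifier holding a trapdoor. We know of no earlier bounded-interference circuit with a single output bit that is classically hard to predict.

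*Quantum algorithms for the discrete logarithm.* Shor's algorithm [19] has exponentially many paths per outcome. The closest precursor of Theorem 5.1 is van Dam's algorithm [5], from which we take the preparation of a random character state and the inversion of its frequency. Related constructions appear in [4, 20].

Producing phases by addition is due to Kitaev, Shen and Vyalyi [21], and coarse approximations of their phase register appear in [22]. The bit order in Step 2 is that of the semiclassical Fourier transform [23]. Wu et al. [24] obtain discrete-logarithm hardness for a one-qubit observable under a different restriction, adaptive constant depth. Our additions are the path count, a Hadamard–Toffoli implementation that preserves it, and the consequences for certification and simulation. The estimator in Theorem 6.1 is a form of Monte Carlo Pauli propagation [25], with an error bound supplied by the certificate.

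## 8 Conclusion

For layered circuits with Toffoli gates, interval certification is compatible with quantum advantage up to a constant width, and no further. Above the threshold, a certificate proves that the label needs no coherence. Below it, one interfering gate and two paths per outcome suffice for a predicate as hard as the discrete logarithm.

*Future Directions.* Theorem 6.1 leaves open arbitrarily small weights and clipped intermediate states. It would also be useful to determine the corresponding threshold for relational domains, such as the affine forms of [2], to which Lemma 3.1 does not directly apply.

## References

1. N. Assolini, L. Marzari, I. Mastroeni, A. Di Pierro. Formal verification of variational quantum circuits. arXiv:2507.10635, 2025.
2. E. Andrews, N. Kim, P. Mishra. Quantum interval bound propagation for certified training of quantum neural networks. arXiv:2605.00747, 2026.
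3. D. Stahlke. Quantum interference as a resource for quantum speedup. *Phys. Rev. A* 90, 2014. arXiv:1305.2186.
4. A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
5. W. van Dam. Quantum computing discrete logarithms with the help of a preprocessed state. arXiv:quant-ph/0311134, 2003.
6. C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
7. M. Blum, S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM J. Comput.* 13, 1984.
8. Y. Liu, S. Arunachalam, K. Temme. A rigorous and robust quantum speed-up in supervised machine learning. *Nature Physics* 17, 2021.
9. V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT 1997.
10. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
11. L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.* 14, 1985.
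12. M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR 2020.
13. Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. POPL 2022.
14. M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
15. M. Van den Nest. Simulating quantum computers with probabilistic methods. arXiv:0911.1624, 2009.
16. H. Thomas, P.-E. Emeriau, R. Mezher, E. Kashefi, H. Ollivier, U. Chabaud. On the role of coherence for quantum computational advantage. arXiv:2410.07024, 2024.
17. D. Simon. On the power of quantum computation. *SIAM J. Comput.* 26, 1997.
18. Z. Brakerski, P. Christiano, U. Mahadev, U. Vazirani, T. Vidick. A cryptographic test of quantumness and certifiable randomness from a single quantum device. FOCS 2018.
19. P. Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. *SIAM J. Comput.* 26, 1997.
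20. M. Mosca, C. Zalka. Exact quantum Fourier transforms and discrete logarithm algorithms. arXiv:quant-ph/0301093, 2003.
21. A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.
22. C. Jones. Distillation protocols for Fourier states in quantum computing. *Quantum Inf. Comput.* 14, 2014.
23. R. Griffiths, C.-S. Niu. Semiclassical Fourier transform for quantum computation. *Phys. Rev. Lett.* 76, 1996.
24. Y. Wu, Y. Zhang, X. Zhang, C. Wang, X. Yuan. Quantum advantage with adaptive shallow circuits. arXiv:2608.15545, 2026.
25. P. Rall, D. Liang, J. Cook, W. Kretschmer. Simulation of qubit quantum circuits via Pauli propagation. *Phys. Rev. A* 99, 2019.
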